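# Depth of convexification and concave transformations of the objective in nonconvex quadratic programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Increasing transformations of the objective and the constraints can make a Lagrangian function convex near a local solution. We ask how far into the feasible set this convexity can be made to reach. We treat linearly constrained nonconvex quadratic programs, under linear independence and a second-order condition. The greatest depth attainable with convex transformations of the objective is found exactly, and it is already attainable with the objective unchanged. Concave transformations can do exponentially better. For nonconvex perturbations of size $\varepsilon$ of a convex problem with strictly copositive reduced Hessian, they raise the depth from order $1/\varepsilon$ to $e^{\Theta(1/\varepsilon)}$, or in one special case to $e^{\Theta(\varepsilon^{-1}\log(1/\varepsilon))}$. These orders are optimal among all transformations. Apart from a product of two affine factors in two variables, every nonconvex problem of this class has finite depth.

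**Keywords** Nonconvex optimization · Convexification · Lagrangian function · Quadratic programming · Concave transformation

## 1 Introduction

We study the quadratic program

$$(P):\quad \begin{cases}\min\ f_0(x)=\frac12x^TQx+a_0^Tx\\ \text{s.t. } f_i(x)=a_i^Tx\le b_i,\quad i=1,\dots,\bar m,\quad x\in\mathbb R^n,\end{cases}$$

where the symmetric matrix $Q$ is not positive semidefinite. Applying increasing functions $\psi_0,\dots,\psi_{\bar m}$ to the objective and to both sides of the constraints gives an equivalent problem. Its Lagrangian function is

$$L_\psi(x,\mu)=\psi_0(f_0(x))+\sum_{i=1}^{\bar m}\mu_i[\psi_i(f_i(x))-\psi_i(b_i)].\tag{1.1}$$

For general smooth problems, Li [1] obtained a local saddle point of (1.1) by taking large $p$-th powers. Xu [2] showed that it suffices to transform the constraints, and Li and Sun [3] proved local convexity for both schemes. Li, Wang, Liang and Pardalos [4] extended these results to a general class of transformations, and asked which transformation should be chosen. Later, Xia and Li [5] showed that shifted third powers suffice to convexify the perturbation function locally; see also [6]. Global saddle points of related Lagrangians are treated in [7]. As far as we know, the largest region on which (1.1) can be made convex has not been studied.

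Unlike the power schemes, the class of [4] contains *concave* transformations of the objective, and $\psi_0(t)=-e^{-t/p}$ is used in [4, Example 5.2]. This freedom looks useless, because at the solution a concave $\psi_0$ only subtracts a positive semidefinite matrix from the Hessian. Moreover, Neussel and Stein [8] showed, under a differentiability assumption, that transformations preserving efficiency and supportedness in multiobjective problems must have convex components. Can a concave transformation of the objective ever help to make the Lagrangian convex?

Our purpose is to show that it can, and that for Problem (P) a convex one cannot. We work at a KKT point satisfying (A1) and (A2) below. The region of convexity is measured by its depth into the feasible set, in terms of the slacks weighted by their multipliers. Let $-\nu<0$ be the least eigenvalue of the reduced Hessian $H$ defined in (2.1). We prove the following.

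1. With convex $\psi_0$ and arbitrary constraint transformations, the supremum of the depth is $1/\nu$, the same as with $\psi_0(t)=t$ (Theorem 3.1).
2. If $-\nu$ is simple, a concave $\psi_0$ does strictly better exactly when the eigenvector is not a multiple of a 0–1 vector (Theorem 3.2).
3. If $H$ is strictly copositive and $\nu$ is small, a square root gives a depth exponential in $1/\nu$ (Theorem 4.1). For the perturbed convex problems (4.2), we find the exact order of the logarithm of the best depth over all transformations. Concave $\psi_0$ attain it (Theorem 5.2).
4. Unbounded depth is possible for exactly one normal form up to scaling, namely $y_1+y_2+y_1y_2$ on $\mathbb R^2_+$ (Theorem 5.1).

Some ingredients have precedents. Convexification on a box by separable terms underlies the $\alpha$BB method and its nonquadratic variants [9, 10]. The matrix test in Theorem 3.1 resembles sufficient conditions for global optimality such as those of [11]; the new part is its necessity. Convexification of a single quasiconvex quadratic form by an increasing function is classical [12]. Lemma 5.2 is a quantitative form of classical tests for additive separability, namely Leontief's condition [13] and the criterion of Saint-Robert from nomography.

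Section 2 defines the depth. Section 3 compares convex and concave transformations, and Sect. 4 constructs transformations of exponential depth. Upper bounds for all transformations are proved in Sect. 5. Examples and conclusions follow in Sects. 6 and 7.

## 2 General transformations and the depth of convexification

Let $(x^*,\lambda^*)$ be a KKT pair of Problem (P). Number the constraints so that $\lambda_i^*>0$ exactly for $i\le m$. We assume throughout:

**(A1)** The vectors $a_1,\dots,a_m$ are linearly independent.

**(A2)** $Q$ is positive definite on $M=\{d:a_i^Td=0,\ i\le m\}$.

Condition (A2) is the second-order hypothesis of [4, Theorem 4.1]. It forces $m\ge1$.

A *transformation* is any family of functions $\psi_i\in C^2(\mathbb R)$ with $\psi_i'>0$. As in [4], the corresponding multipliers are $\mu_i^*=\lambda_i^*\psi_0'(f_0(x^*))/\psi_i'(b_i)$. For $r>0$ put

$$D_r=\{x:\ 0\le\lambda_i^*(b_i-a_i^Tx)\le r,\ i\le m\}.$$

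The union of these sets contains the feasible set.

**Definition 2.1** *The depth of convexification $R$ is the supremum of all $r$ such that $L_\psi(\cdot,\mu^*)$ is convex on $D_r$ for some transformation. Restricting $\psi_0$ to be convex or concave defines $R_{\rm cvx}$ or $R_{\rm ccv}$, respectively.*

Our upper bounds use only convexity on $D_r$. Our theorems giving lower bounds produce a positive definite Hessian on $D_r$, so the Lagrangian is also convex on a neighborhood of each compact convex subset of $D_r$.

We now pass to a normal form. Write $\mathbf 1=(1,\dots,1)^T$, and let $|\cdot|$ be the Euclidean norm. By (A2), $\mathbb R^n$ is the direct sum of $M$ and its $Q$-orthogonal complement. Take $x^*$ as origin. By (A1), the numbers $y_i=\lambda_i^*(b_i-a_i^Tx)$, $i\le m$, are coordinates on that complement. With $Q$-orthonormal coordinates $z$ on $M$, the KKT conditions give

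$$f_0(x)-f_0(x^*)=f(y)+\tfrac12|z|^2,\qquad f(y)=\mathbf 1^Ty+\tfrac12y^THy.\tag{2.1}$$

We call $H$ the *reduced Hessian*. Since $Q$ is not positive semidefinite, $\nu=-\lambda_{\min}(H)>0$.

In these coordinates $D_r=[0,r]^m\times\mathbb R^{n-m}$. Up to a positive factor and an additive constant, $L_\psi(\cdot,\mu^*)$ equals

$$\mathcal L(y,z)=g\big(f(y)+\tfrac12|z|^2\big)-\sum_{i=1}^m\phi_i(y_i),$$

where

$$g(s)=\frac{\psi_0(f_0(x^*)+s)-\psi_0(f_0(x^*))}{\psi_0'(f_0(x^*))},\qquad \phi_i(t)=\lambda_i^*\frac{\psi_i(b_i)-\psi_i(b_i-t/\lambda_i^*)}{\psi_i'(b_i)}.$$

Thus $g$ and the $\phi_i$ are arbitrary $C^2$ functions with positive derivative, having value $0$ and derivative $1$ at $0$. It suffices to define them on closed intervals, because continuing the logarithm of the derivative affinely extends them to $\mathbb R$ and preserves concavity.

Put $L(y)=\mathcal L(y,0)$ and $d_i=-\phi_i''$. Then $L(0)=0$, $\nabla L(0)=0$ and

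$$\nabla^2L=g'(f)H+g''(f)\nabla f\nabla f^T+\operatorname{diag}(d_i(y_i)).\tag{2.2}$$

A continuous positive $d_i$ on $[0,r]$ comes from an admissible $\phi_i$ exactly when

$$\int_0^rd_i(t)\,dt<1.\tag{2.3}$$

So each constraint can supply only a limited total amount of curvature on the feasible side. A concave $g$ spends some of it on the second term of (2.2), but it damps the first term.

Rescaling $y$, $z$ and $\mathcal L$ shows that replacing $H$ by $tH$, $t>0$, divides all three depths by $t$.

**Lemma 2.1** *Let $\beta+2f>0$ on $[0,r]^m$ and $N=\sqrt{\beta+2f}$. Suppose that continuous functions $d_i>0$ satisfy (2.3) and*

$$\sqrt\beta\,\nabla^2N+\operatorname{diag}(d_i(y_i))\succ0\quad\text{on }[0,r]^m.$$

*Then $g(s)=\sqrt\beta\sqrt{\beta+2s}-\beta$ gives $\nabla^2\mathcal L\succ0$ on $D_r$. In particular, $R_{\rm ccv}\ge r$.*

*Proof* We have $\mathcal L=\sqrt\beta\,\tilde N-\beta-\sum\phi_i$ with $\tilde N=|(N(y),z)|$. The second derivative of $\tilde N$ in a direction $(v,\zeta)$ is $(N/\tilde N)v^T\nabla^2Nv$ plus the second derivative of the norm in the direction $(v^T\nabla N,\zeta)$. The latter is nonnegative, and it is positive when $v=0$ and $\zeta\ne0$. Since $0<N/\tilde N\le1$ and $d_i>0$, the claim follows. □

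## 3 Convex and concave transformations of the objective

**Theorem 3.1** *Let $\sigma_1,\dots,\sigma_m>0$. A transformation with convex $\psi_0$ can make $L_\psi(\cdot,\mu^*)$ convex on $\{x:0\le b_i-a_i^Tx\le\sigma_i,\ i\le m\}$ if and only if*

$$Q+\sum_{i=1}^m\frac{\lambda_i^*}{\sigma_i}a_ia_i^T\succ0.\tag{3.1}$$

*In that case one may take $\psi_0(t)=t$. In particular, $R_{\rm cvx}=1/\nu\le R_{\rm ccv}$.*

*Proof* Put $s_i=\lambda_i^*\sigma_i$ and $D=\operatorname{diag}(1/s_i)$. Condition (3.1) says that $H+D\succ0$. If it holds, take $g(s)=s$ and $d_i\equiv(1-\eta)/s_i$ on $[0,s_i]$, with $\eta>0$ small.

Now suppose that (3.1) fails, that $g$ is convex, and that $L$ is convex on $\prod[0,s_i]$. There are $\theta\ge1$ and $u$ with

$$H+\theta D\succeq0,\qquad Hu=-\theta Du,\qquad u^TDu=1.$$

Let $s=(s_1,\dots,s_m)^T$. For $0\le t\le1/\theta$ set

$$k(t)=g'(f(ts)),\qquad B(t)=\sum_i\frac{u_i^2}{s_i}\phi_i'(ts_i)>0.$$

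We have $u^T\nabla f(ts)=(1-\theta t)\mathbf 1^Tu$, and $(\mathbf 1^Tu)^2\le\mathbf 1^Ts$ by the Cauchy–Schwarz inequality. Also

$$\frac d{dt}f(ts)=\mathbf 1^Ts+ts^THs\ge(1-\theta t)\mathbf 1^Ts.$$

Since $g''\ge0$, it follows that $g''(f)(u^T\nabla f)^2\le(1-\theta t)k'(t)$. The inequality $u^T\nabla^2L(ts)u\ge0$ now gives

$$B'=\sum_iu_i^2\phi_i''(ts_i)\le-\theta k+(1-\theta t)k'=\big((1-\theta t)k\big)'.$$

As $B(0)=k(0)=1$, we get $B(1/\theta)\le0$, a contradiction. The last assertion is the case $s_i=r$. □

**Remark 3.1** Increasing the parameter of a convexification scheme can reduce the depth. For $\psi_0(t)=t$ and $\psi_i(t)=e^{p\lambda_i^*t}$, $i\le m$, we have $d_i(t)=pe^{-pt}$. For $p>\nu$ the depth of this scheme is therefore $p^{-1}\log(p/\nu)$. It has its maximum $1/(e\nu)$ at $p=e\nu$ and tends to $0$ as $p\to\infty$.

**Theorem 3.2** *Suppose that $-\nu$ is a simple eigenvalue of $H$, with unit eigenvector $u$.*

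*(i) If $u$ is a multiple of a 0–1 vector, then $R=1/\nu$.*

*(ii) Otherwise $R_{\rm ccv}>1/\nu$. If also $n=m$, then for every sufficiently large $p$ a depth greater than $1/\nu$ is obtained with $\psi_0(t)=-e^{-t/p}$ and suitable constraint transformations.*

*Proof* By scaling we may assume $\nu=1$.

(i) Let $w$ be the 0–1 eigenvector. The derivative of $L(tw)$ is

$$g'(f(tw))|w|^2(1-t)-\sum_i w_i\phi_i'(tw_i).$$

It is zero at $t=0$ and negative at $t=1$. Hence $R\le1$, and Theorem 3.1 gives equality.

(ii) Let $I_+$ and $I_-$ index the positive and negative entries of $u$, and let $I=I_+\cup I_-$. For $i\in I_\pm$ put $c_i=|u_i|\sum_{j\in I_\pm}|u_j|$. Then $\sum_Ic_i\le\|u\|_1^2\le|I|$. Equality throughout would make $u$ a multiple of a 0–1 vector, so $\sum_Ic_i<|I|$.

Let $y\in[0,1]^m$ and $\xi=\mathbf 1-y\ge0$. Then $u^T\nabla f=u^T\xi$. Dropping the nonpositive cross term between $I_+$ and $I_-$ and using the Cauchy–Schwarz inequality gives $(u^T\xi)^2\le\sum_Ic_i\xi_i^2$. Since $H\succeq-\mathrm{Id}$, we also have $f(y)\ge\frac12\sum_I(1-\xi_i^2)$. Thus

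$$(u^T\nabla f)^2-f\le\sum_{i\in I}\chi_i(y_i),\qquad \chi_i(t)=(c_i+\tfrac12)(1-t)^2-\tfrac12.\tag{3.2}$$

The numbers $\int_0^1\chi_i=(c_i-1)/3$ have a negative sum. We can therefore choose constants $\alpha_i$ with $\sum_I\alpha_i>0$ and $\int_0^1(\chi_i+\alpha_i)<0$ for every $i\in I$. Put $\eta_i=(\chi_i+\alpha_i)/u_i^2$ for $i\in I$ and $\eta_i=-1$ otherwise. For small $\delta>0$, the functions $d_i=1+\delta\eta_i$ are positive and satisfy (2.3) with $r=1$.

Let $g(s)$ be either $(\sqrt{1+2\delta s}-1)/\delta$ or $(1-e^{-\delta s})/\delta$. In both cases $g'=1-\delta s+O(\delta^2)$ and $g''=-\delta+O(\delta^2)$ on bounded sets. Uniformly on $[0,1]^m$,

$$\nabla^2L=H+\mathrm{Id}+\delta W+O(\delta^2),\qquad W=-fH-\nabla f\nabla f^T+\operatorname{diag}(\eta_i(y_i)).$$

The matrix $H+\mathrm{Id}$ is positive semidefinite with kernel $\mathbb Ru$, and $u^TWu\ge\sum_I\alpha_i>0$ by (3.2). Hence $\nabla^2L\succ0$ on $[0,1]^m$ for all small $\delta$. The required inequalities are strict, so they persist for some $r>1$.

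The first choice of $g$, together with Lemma 2.1 for $\beta=1/\delta$, gives $R_{\rm ccv}>1$. The second choice gives the assertion for $n=m$. □

## 4 Convexification to exponential depth

**Theorem 4.1** *Suppose that $\lambda_{\max}(H)\le\Gamma$, that $y^THy\ge\gamma|y|^2$ for all $y\ge0$, and that $0<\nu\le\gamma$. Then a shifted square root of the objective gives*

$$R_{\rm ccv}\ge\frac{36m}\gamma\sinh\frac{\gamma^2}{576\,m\Gamma\nu}.\tag{4.1}$$

*Proof* Put $T=36m/\gamma$, $\beta=\gamma T^2=36mT$ and $N=\sqrt{\beta+2f}$. For $y\ge0$ we have $N^2\ge\beta+\gamma|y|^2$. Write

$$v^T\nabla f=\mathbf 1^Tv+v^T(H+\nu\,\mathrm{Id})y-\nu v^Ty.$$

Since $H+\nu\,\mathrm{Id}\succeq0$, the Cauchy–Schwarz inequality gives

$$(v^T\nabla f)^2\le\Big[\frac{(\mathbf 1^Tv)^2}{\beta+2\,\mathbf 1^Ty}+v^THv+2\nu|v|^2\Big]\big(N^2+2\nu|y|^2\big).$$

The last factor is at most $(1+2\nu/\gamma)N^2$. The fraction is at most $\sum_iv_i^2/(36T+2y_i)$. Using $\nu\le\gamma\le\Gamma$, we obtain

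$$N\,v^T\nabla^2Nv=v^THv-\frac{(v^T\nabla f)^2}{N^2}\ge-\sum_i\Big(\frac{8\nu\Gamma}\gamma+\frac3{36T+2y_i}\Big)v_i^2.$$

Moreover, $\sqrt\beta/N\le(1+y_i^2/T^2)^{-1/2}$ for each $i$. Hence $\sqrt\beta\,\nabla^2N+\operatorname{diag}(d(y_i))\succeq0$, where

$$d(t)=\Big(1+\frac{t^2}{T^2}\Big)^{-1/2}\Big(\frac{8\nu\Gamma}\gamma+\frac3{36T+2t}\Big).$$

By the Cauchy–Schwarz inequality, the second summand of $d$ has integral over $[0,\infty)$ at most

$$3(\pi T/2)^{1/2}(72T)^{-1/2}=\sqrt\pi/4<\tfrac12.$$

The first summand has integral $(8\nu\Gamma T/\gamma)\operatorname{arsinh}(r/T)$ over $[0,r]$. This equals $\frac12$ when $r$ is the right side of (4.1). Add a small positive constant to $d$ and apply Lemma 2.1. □

To state sharp asymptotics, we consider families of problems with fixed $n,m$ and reduced Hessian

$$H=H_0+\varepsilon E,\qquad\varepsilon\downarrow0,\tag{4.2}$$

where the symmetric matrices $H_0,E$ satisfy:

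**(B1)** $H_0\succeq0$, and $y^TH_0y>0$ for all nonzero $y\ge0$.

**(B2)** $u^TEu<0$ for some $u\in\ker H_0$.

Thus the limit problem is convex, its objective grows quadratically on the orthant, and convexity is lost at first order. Here $\nu=\Theta(\varepsilon)$, so $R_{\rm cvx}=\Theta(1/\varepsilon)$. In contrast, Theorem 4.1 gives $\log R_{\rm ccv}\ge c/\varepsilon$ for some $c>0$ and all small $\varepsilon$.

In one case a power slightly below $\frac12$ gives a still larger depth.

**Theorem 4.2** *Let $n=m$ and $H_0=h_0\mathbf 1\mathbf 1^T$ with $h_0>0$. Assume (B2), so that*

$$K=\max\{-u^TEu:\ \mathbf 1^Tu=0,\ \|u\|_1=1\}>0.\tag{4.3}$$

*Then $\log R_{\rm ccv}\ge(1-o(1))\dfrac{h_0}{K\varepsilon}\log\dfrac1\varepsilon$.*

*Proof* By scaling we may assume $h_0=1$. Fix $K'>K$ and put $\delta=K'\varepsilon$. Constants below depend only on $E,m,K'$, and $\varepsilon$ is small. On $[0,\infty)$ take

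$$g(s)=\frac{(1+2s)^{(1-\delta)/2}-1}{1-\delta}.$$

For $y\ge0$ put $S=1+\mathbf 1^Ty$, $X=y+\mathbf 1/m$, $w=X/S$ and $\hat w=y/S$. Then $w>0$, $\mathbf 1^Tw=1$ and

$$N^2:=1+2f=S^2(1+\varepsilon\hat w^TE\hat w).$$

Write a vector $v$ as $v=\alpha w+u$, where $\alpha=\mathbf 1^Tv$ and $\mathbf 1^Tu=0$. Then $v^T\nabla^2(g\circ f)v=N^{-1-\delta}J$, where

$$\begin{aligned}J&=\alpha^2+\varepsilon v^TEv-(1+\delta)\frac{(\alpha+\varepsilon v^TE\hat w)^2}{1+\varepsilon\hat w^TE\hat w}\\&=-\delta\alpha^2+\varepsilon(v-\alpha\hat w)^TE(v-\alpha\hat w)+O(\varepsilon^2)|v|^2.\end{aligned}$$

The remainder is uniform because $|\hat w|\le1$. Since $v-\alpha\hat w=u+\alpha\mathbf 1/(mS)$, (4.3) yields

$$(v-\alpha\hat w)^TE(v-\alpha\hat w)\ge-K'\|u\|_1^2-C\alpha^2/S^2.$$

The sum $\sum v_i^2/w_i=\alpha^2+\sum u_i^2/w_i$ is at least $\alpha^2+\|u\|_1^2$, and also at least $|v|^2$. Therefore

$$J\ge-\big(\delta+C\varepsilon^2+C\varepsilon S^{-2}\big)\,S\sum_i v_i^2/X_i.$$

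Now use $N^{-1-\delta}=(1+O(\varepsilon))S^{-1-\delta}$ and $S\ge\max(1,X_i)$. After enlarging $C$, the matrix (2.2) is positive definite for all $y\ge0$ if

$$d_i(t)=(\delta+C\varepsilon^2)(t+1/m)^{-1-\delta}+C\varepsilon(t+1/m)^{-3}.$$

As $m^\delta=1+O(\varepsilon)$, we have $\int_0^rd_i\le1+C'\varepsilon-(r+1/m)^{-\delta}$. So (2.3) holds whenever $r+1/m<(C'\varepsilon)^{-1/\delta}$. Since $K'>K$ was arbitrary, the theorem follows. □

## 5 Upper bounds for all transformations

In Lemmas 5.1 and 5.2, $\mathcal L$ is convex on $D_r$ and the transformation is otherwise arbitrary. In particular, $L\ge0$ on $[0,r]^m$.

The first lemma follows $L$ along a ray. It tests convexity in directions tangent to the level sets of $f$, which eliminates $g''$.

**Lemma 5.1** *Let $w>0$ and $u$ satisfy*

$$\mathbf 1^Tw=1,\qquad h:=w^THw>0,\qquad u^THw=0,\qquad\kappa:=-u^THu>0.$$

*Put $q(t)=1+ht$, $v(t)=u-(\mathbf 1^Tu)w/q(t)$ and $V=2\max_i|u_i|/w_i$.*

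*(a) If $n>m$, then $r\le(4V^2/\kappa)\exp(\frac12+2hV^2/\kappa)$.*

*For (b) and (c), suppose that $0<t_0\le t_1\le r$ and $\rho>0$ satisfy*

$$q(t_0)\,g'(f(t_0w))\le\rho\,L(t_1w)/t_1.\tag{5.1}$$

*(b) If $t_0\ge4V^2/\kappa$, then $\log\dfrac{q(r)}{q(t_1)}\le\dfrac{2hV^2\rho}\kappa$.*

*(c) If $0<\beta_1\le v_i(t)^2/w_i^2\le\beta_2$ for all $i$ and all $t\ge t_0$, then*

$$\log\frac{q(r)}{q(t_1)}\le\frac{h\beta_2}\kappa\Big[\log(1+\rho)+\frac{2V^2}{\beta_1}\Big].$$

*Proof* On $[0,r]$ define

$$k=g'(f(tw)),\qquad A=\sum_iw_i\phi_i'(tw_i),\qquad B=\sum_i\frac{v_i(t)^2}{w_i}\phi_i'(tw_i).$$

The function $\ell(t)=\frac d{dt}L(tw)=kq-A$ is nonnegative and nondecreasing. Put $\alpha=\mathbf 1^Tu$. Then $|\alpha|\le V/2$ and $|v_i|\le Vw_i$, so

$$0\le B\le V^2A\le V^2kq.\tag{5.2}$$

We have $v^T\nabla f(tw)=0$ and $v^THv=-\kappa+\alpha^2h/q^2$. By (2.2), convexity gives $\sum v_i^2\phi_i''\le k\,v^THv$. Since $v'=\alpha hw/q^2$ and $q\ge1$,

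$$B'=\sum_iv_i^2\phi_i''+\frac{2\alpha h}{q^2}\sum_iv_i\phi_i'\le(\ell+A)\Big(\frac{2hV^2}{q^2}-\frac\kappa q\Big).\tag{5.3}$$

In particular,

$$B'\le-\frac{\kappa k}2\le-\frac{\kappa\ell}{2q}\qquad\text{for }t\ge4V^2/\kappa.\tag{5.4}$$

(a) Put $t_0=4V^2/\kappa$. We may assume $r>t_0$. Convexity of $\mathcal L(0,z)=g(|z|^2/2)$ shows that $\sqrt s\,g'(s)$ is nondecreasing for $s>0$. Since $t/\sqrt{f(tw)}$ increases, $tk(t)$ is nondecreasing. Integrating (5.4) and using (5.2) gives

$$\tfrac12\kappa t_0k(t_0)\log(r/t_0)\le B(t_0)\le V^2k(t_0)q(t_0).$$

This is (a).

(b) Put $\ell_0=L(t_1w)/t_1>0$. By convexity, $\ell\ge\ell_0$ on $[t_1,r]$. Then (5.4), (5.2) and (5.1) give

$$\frac{\kappa\ell_0}{2h}\log\frac{q(r)}{q(t_1)}\le B(t_0)\le V^2\rho\,\ell_0.$$

(c) With the same $\ell_0$, put $\tilde\ell=\max(\ell,\ell_0)$ and $Z=1+B/(\beta_2\tilde\ell)$. The function $Z$ is Lipschitz. Since $\tilde\ell$ is nondecreasing, $Z'\le B'/(\beta_2\tilde\ell)$ almost everywhere.

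On $[t_0,r]$ we have $\beta_1A\le B\le\beta_2A$. Hence $(\ell+A)/\tilde\ell$ is at most $(\beta_2/\beta_1)Z$ on $[t_0,r]$ and at least $Z$ on $[t_1,r]$. Integrating $Z'/Z$ with the help of (5.3), we get

$$0\le\log Z(r)\le\log Z(t_0)+\int_{t_0}^r\frac{2hV^2}{\beta_1q^2}\,dt-\int_{t_1}^r\frac\kappa{\beta_2q}\,dt.$$

The first integral is at most $2V^2/\beta_1$. Finally, $Z(t_0)\le1+A(t_0)/\ell_0\le1+\rho$. □

To obtain (5.1), we must show that the separable terms cannot cancel $g\circ f$ almost completely. For $\tau\ge1$ put

$$F(Y)=\tau^{-2}f(\tau Y)=\mathbf 1^TY/\tau+\tfrac12Y^THY,$$

and write $F_i=\partial_iF$. The *test polynomials* of $(H,\tau)$ are

$$\omega=\begin{cases}H_{ij}F_l-H_{jl}F_i\quad(i,j,l\text{ distinct}),&m\ge3,\\ H_{12}(H_{11}F_2^2-H_{22}F_1^2),&m=2.\end{cases}$$

**Lemma 5.2** *Let $U$ be a closed ball in the open positive orthant. Suppose that $\|H\|\le\Gamma$, and that on $U$ we have $Y^THY\ge\gamma(\mathbf 1^TY)^2$ and $|\omega|\ge\omega_0$, where $\omega$ is a test polynomial and $\gamma,\omega_0>0$. There is a constant $C=C(U,\gamma,\Gamma)$ with the following property. If $r\ge C\tau$, then (5.1) holds with $\rho=C/\omega_0$, for some $w\in\{Y/\mathbf 1^TY:Y\in U\}$ and some $t_0,t_1$ satisfying*

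$$\sqrt{\gamma/\Gamma}\;\tau\min_U\mathbf 1^TY\le t_0\le t_1\le C\tau.$$

*Proof* Put $\Lambda(Y)=L(\tau Y)$ and $G(s)=g(\tau^2s)$. For $i\ne j$,

$$\partial_{ij}\Lambda=H_{ij}G'(F)+F_iF_jG''(F).$$

Fix a smooth $\zeta\ge0$ with integral $1$, supported in the interior of $U$. We claim that

$$\Big|\int\zeta\,\omega\,G'(F)\,dY\Big|\le C\max_U\Lambda.\tag{5.5}$$

If $m\ge3$, then $\omega G'(F)=F_l\partial_{ij}\Lambda-F_i\partial_{jl}\Lambda$, and two integrations by parts give (5.5).

If $m=2$, let $\mathcal T=F_2\partial_1-F_1\partial_2$ and $\Pi=F_1F_2$, so that $\omega=H_{12}\mathcal T\Pi$. The field $\mathcal T$ is divergence free and $\mathcal TF=0$. Hence $\int\Phi(F)\,\mathcal T\chi=0$ for every smooth compactly supported $\chi$ and every smooth $\Phi$. By approximation this also holds for continuous $\Phi$. Put $\vartheta=\zeta\mathcal T\Pi+\mathcal T(\Pi\zeta)$. Then $\Pi\vartheta=\mathcal T(\Pi^2\zeta)$, and so

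$$\int\Lambda\,\partial_{12}\vartheta=\int\big(H_{12}G'(F)+\Pi G''(F)\big)\vartheta=\int\zeta\,\omega\,G'(F).$$

This proves (5.5).

Since $\omega$ has constant sign on $U$, there are $y^0,y^1\in\tau U$ with

$$\omega_0\tau^2g'(f(y^0))\le CL(y^1).\tag{5.6}$$

Put $s_j=\mathbf 1^Ty^j$ and $w=y^1/s_1$. Define $t_0>0$ by $f(t_0w)=f(y^0)$. Both $f(tw)$ and $f(ty^0/s_0)$ lie between $t+\gamma t^2/2$ and $t+\Gamma t^2/2$. Therefore

$$\sqrt{\gamma/\Gamma}\,s_0\le t_0\le\sqrt{\Gamma/\gamma}\,s_0.$$

Take $t_1=\max(t_0,s_1)$. Convexity gives $L(y^1)/s_1\le L(t_1w)/t_1$. As $s_1q(t_0)\le C\tau^2$, (5.1) follows from (5.6) after enlarging $C$. □

**Lemma 5.3** *Let $H$ be any symmetric matrix of order $m\ge2$. If all test polynomials of $(H,1)$ vanish identically, then $H$ is diagonal, or $H$ is a multiple of $\mathbf 1\mathbf 1^T$, or $m=2$ and $H_{11}=H_{22}=0$.*

*Proof* Note that $F_i(0)=1$. If $m\ge3$, evaluation at $0$ shows that all off-diagonal entries are equal. If they are nonzero, then $F_i\equiv F_l$ for all $i,l$, so all rows of $H$ coincide.

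If $m=2$ and $H_{12}\ne0$, evaluation at $0$ gives $H_{11}=H_{22}$. If this value is nonzero, then $F_1^2\equiv F_2^2$. Hence $F_1\equiv F_2$, and again the rows coincide. □

To apply Lemma 5.1, we start from a vector $\bar u$ with $\bar u^TH\bar u<0$ and take

$$u=\bar u-\frac{\bar u^THw}{w^THw}\,w.\tag{5.7}$$

When $w^THw>0$, this gives $u^THw=0$ and $\kappa\ge-\bar u^TH\bar u$.

Below, $\Omega$ denotes a compact subset of $\{w>0:\mathbf 1^Tw=1\}$ with nonempty relative interior. Given a nonzero polynomial, the cone over $\Omega$ contains balls, arbitrarily far from the origin, on which it has no zero.

**Theorem 5.1** *For a nonconvex Problem (P) satisfying (A1) and (A2), $R=\infty$ if and only if $n=m=2$ and*

$$f(y)=y_1+y_2+cy_1y_2\quad\text{for some }c>0.$$

*In that case $R_{\rm ccv}=\infty$, while $R_{\rm cvx}=1/c$.*

*Proof* For this $f$ we have $1+cf=(1+cy_1)(1+cy_2)$. Given $r$, take

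$$g(s)=c^{-1}\log(1+cs),\qquad\phi_i(t)=g(t)-\eta t^2/2\quad(0\le t\le r),$$

where $0<\eta r<1/(1+cr)$. Then $\phi_i'>0$ on $[0,r]$ and $L(y)=\eta|y|^2/2$. Also $\nu=c$.

Conversely, let $R=\infty$. Suppose that $h=w^THw<0$ for some $w\ge0$ with $\mathbf 1^Tw=1$. For every transformation, the derivative of $L(tw)$ is then negative at $t=1/|h|$, so $R\le1/|h|$. Hence $H$ is copositive.

It follows that $w^THw>0$ for all $w>0$. Indeed, a zero would be an interior local minimum of the quadratic form and would force $H\succeq0$. Fix $\bar u$ and $\Omega$. For $w\in\Omega$ and $u$ as in (5.7), the numbers $h,1/h,V,1/\kappa$ are bounded. Lemma 5.1(a) shows that $n=m$.

A copositive matrix that is diagonal or a multiple of $\mathbf 1\mathbf 1^T$ is positive semidefinite. So $m\ge2$, and if $f$ does not have the stated form, Lemma 5.3 gives a nonzero test polynomial of $(H,1)$. Choose a ball $U$ in the cone over $\Omega$ on which it has no zero. Take $U$ so far out that Lemma 5.2, with $\gamma=\min_\Omega w^THw$, guarantees $t_0\ge4V^2/\kappa$. Then Lemma 5.1(b) bounds $r$ independently of the transformation, a contradiction. □

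**Theorem 5.2** *Let $H=H_0+\varepsilon E$ satisfy (B1) and (B2).*

*(i) If $n>m$, or if $H_0$ is not a multiple of $\mathbf 1\mathbf 1^T$, there are $c,C>0$ such that for all small $\varepsilon>0$*

$$e^{c/\varepsilon}\le R_{\rm ccv}\le R\le e^{C/\varepsilon}.$$

*(ii) If $n=m$ and $H_0=h_0\mathbf 1\mathbf 1^T$, then, with $K$ as in (4.3),*

$$\log R_{\rm ccv}\sim\log R\sim\frac{h_0}{K\varepsilon}\log\frac1\varepsilon.$$

*Proof* The lower bounds follow from Theorems 4.1 and 4.2. For the upper bounds, let $\mathcal L$ be convex on $D_r$.

By (B1), the constants $\gamma,\Gamma$ of Lemma 5.2 can be fixed independently of $U$ and of small $\varepsilon$. Choose $\bar u\in\ker H_0$ with $\kappa_0=-\bar u^TE\bar u>0$. Uniformly for $w$ in a fixed $\Omega$, (5.7) gives

$$u=\bar u+O(\varepsilon),\qquad\kappa\ge\kappa_0\varepsilon,\qquad V=O(1),\qquad\gamma\le h\le\Gamma.$$

All balls $U$ below lie in the cone over $\Omega$ and do not depend on $\varepsilon$. When using Lemma 5.2 we may assume $r\ge C\tau$, since $\tau=O(1/\varepsilon)$ in every case.

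*Case 1: $n>m$.* Lemma 5.1(a) gives $\log r\le C/\varepsilon$.

*Case 2: $\operatorname{rank}H_0\ge2$.* The matrix $H_0$ is singular and has positive diagonal. Hence $m\ge3$ and $(H_0)_{ij}\ne0$ for some $i\ne j$. As $\varepsilon\to0$ and $\tau\to\infty$, the test polynomials tend to the linear forms

$$(H_0)_{i'j'}(H_0Y)_{l}-(H_0)_{j'l}(H_0Y)_{i'}\qquad(i',j',l\text{ distinct}).$$

If all these forms vanished, every row $l\ne i,j$ of $H_0$ would be a nonzero multiple of both row $i$ and row $j$. The rank would then be one. So we can choose $U$ on which one of the forms has no zero.

Take $\tau=C_1/\varepsilon$, with $C_1$ so large that Lemma 5.2 guarantees $t_0\ge4V^2/\kappa$. Then $\rho=O(1)$ and $t_1=O(1/\varepsilon)$. Lemma 5.1(b) gives $\log r\le C/\varepsilon$.

*Case 3: $\operatorname{rank}H_0=1$, and $H_0$ is not a multiple of $\mathbf 1\mathbf 1^T$.* By (B1), $H_0=\xi\xi^T$ with $\xi>0$. The kernel $\xi^\perp$ lies in no coordinate hyperplane, so we may choose $\bar u$ with no zero entry.

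By Lemma 5.3, $(H_0,1)$ has a nonzero test polynomial. Take $\tau=1$, and choose $U$ on which this polynomial has no zero. For $t\ge t_0$,

$$v(t)=\bar u+O(\varepsilon)+O(1/t_0).$$

If $U$ is far enough out, Lemma 5.1(c) therefore applies with fixed $\beta_1,\beta_2$ and with $\rho,t_1=O(1)$. Again $\log r\le C/\varepsilon$.

*Case 4: $H_0=h_0\mathbf 1\mathbf 1^T$.* Fix $\eta\in(0,1)$. Choose $\bar u$ with no zero entry and with

$$\mathbf 1^T\bar u=0,\qquad\|\bar u\|_1=1,\qquad\kappa_0\ge(1-\eta)K.$$

Let $\Omega$ be a small neighborhood of $(|\bar u_1|,\dots,|\bar u_m|)^T$. Since $\mathbf 1^Tu=O(\varepsilon)$, we have $v(t)=\bar u+O(\varepsilon)$ for all $t\ge0$. Thus, for small $\varepsilon$, we may take $\beta_1=\frac12$ and $\beta_2=1+\eta$. Also $h=h_0+O(\varepsilon)$.

Take $\tau=1$ and put $S=1+h_0\mathbf 1^TY$. The test polynomials have the form $\varepsilon\omega_1+O(\varepsilon^2)$, where

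$$\omega_1=\begin{cases}(E_{ij}-E_{jl})S+h_0[(EY)_l-(EY)_i],&m\ge3,\\ h_0S\big\{(E_{11}-E_{22})S+2h_0[(EY)_2-(EY)_1]\big\},&m=2.\end{cases}$$

Suppose that every $\omega_1$ vanished identically. Evaluation at $Y=0$ would show that the differences $E_{ij}-E_{jl}$, or $E_{11}-E_{22}$, are zero. All rows of $E$ would then coincide, which contradicts $K>0$.

Hence we can choose $U$ on which some test polynomial satisfies $|\omega|\ge c\varepsilon$. Lemma 5.2 gives $\rho=O(1/\varepsilon)$ and $t_1=O(1)$. By Lemma 5.1(c),

$$\log r\le\frac{(1+\eta)(h_0+O(\varepsilon))}{(1-\eta)K\varepsilon}\Big(\log\frac1\varepsilon+O(1)\Big).$$

As $\eta$ was arbitrary, (ii) follows. □

**Remark 5.1** A box $\prod[0,rs_i]$ with fixed $s_i>0$ lies between two cubes of comparable size. Therefore the finiteness criterion of Theorem 5.1 and the asymptotics of Theorem 5.2 do not depend on the weights chosen for the slacks.

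## 6 Numerical examples

The constants in (4.1) are crude. The first example shows that the gain can be large for moderate data.

**Example 6.1** For $0<\varepsilon\le2/3$ consider

$$\min\ x_1+x_2+\tfrac12(x_1+x_2)^2-\tfrac\varepsilon2(x_1-x_2)^2\quad\text{s.t. }-x_1\le0,\ -x_2\le0.$$

Here $x^*=0$, $\lambda^*=(1,1)$, $y=x$ and $\nu=2\varepsilon$. Put $X_i=x_i+\frac12$, $\theta=(X_1-X_2)^2/(X_1+X_2)^2$ and $N=\sqrt{1+2f}$. Differentiation and the Cauchy–Schwarz inequality give

$$v^T\nabla^2Nv=-\frac{4\varepsilon(X_2v_1-X_1v_2)^2}{N^3}\ge-\varepsilon\,\frac{1-\theta}{(1-\varepsilon\theta)^{3/2}}\Big(\frac{v_1^2}{X_1}+\frac{v_2^2}{X_2}\Big).$$

By Bernoulli's inequality, $(1-\varepsilon\theta)^{3/2}\ge1-\theta$. So $L$ is convex if

$$g(s)=\sqrt{1+2s}-1,\qquad\phi_i'(t)=1-\varepsilon\log(1+2t).$$

This choice is admissible for $r<(e^{1/\varepsilon}-1)/2$, which gives the following values.

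| $\varepsilon$ | Best depth with any convex $\psi_0$ | Lower bound with the square root |
|---|---|---|
| 0.2 | 2.5 | 73 |
| 0.1 | 5 | 11 012 |
| 0.05 | 10 | $2.4\times10^8$ |

In this example $h_0=K=1$, so Theorem 5.2 gives $\log R\sim\varepsilon^{-1}\log(1/\varepsilon)$.

**Example 6.2** Consider [4, Example 5.2] without its bounding box:

$$\min\ (4-x_1)(4-x_2)\quad\text{s.t. }2x_1-x_2\le2,\ x_2\le2.$$

At $x^*=(2,2)$ we find $\lambda^*=(1,3)$ and

$$H=\begin{pmatrix}0&1/6\\1/6&1/9\end{pmatrix}.$$

Hence $R_{\rm cvx}=2(\sqrt{10}+1)\approx8.32$. The eigenvector for $-\nu$ has entries of opposite signs. By Theorem 3.2, the objective transformation $-e^{-t/p}$ of [4], with large $p$ and suitable constraint transformations, reaches a greater depth than every convex one. By Theorem 5.1, $R$ is still finite.

If the first constraint is replaced by $x_1\le2$, then $f(y)=y_1+y_2+y_1y_2/4$. This is the exceptional problem of Theorem 5.1, and the logarithm of the objective gives every depth.

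## 7 Conclusions

For nonconvex quadratic programs satisfying (A1) and (A2), we have studied the choice of transformation raised in [4], taking the depth of the convexity region as the criterion. Convex transformations of the objective, including large powers, add nothing to what the constraints can achieve. Concave transformations worsen the Hessian at the solution, yet for the families (4.2) they give exponential depth, of the best possible order in the exponent. Unbounded depth occurs only for one normal form, a product in two variables.

The depth is measured on the feasible side of the constraints, and our transformations depend on the KKT pair. The results thus determine what transformation methods can achieve, but they do not give an algorithm. It remains open whether $R=R_{\rm ccv}$ holds for every problem of this class, and how the depth behaves under nonlinear constraints.
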